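# FIXED-PRECISION GNNS FORCE EXPONENTIALLY MANY AUTOMATON STATES OR ROUNDS ON UNLABELED DIRECTED TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) can be exponentially more succinct than counting message-passing automata (CMPAs). The known proof needs a growing alphabet of node labels. Over a fixed alphabet, the obstacle is that an automaton can spend rounds to save states. We prove a lower bound that accounts for this exchange. There is a feedforward GNN of dimension and depth $\mathcal O(n)$, with a fixed floating-point format and no node labels, for which every equivalent automaton needs $2^{\Omega(n)}$ states or $2^{\Omega(n)}$ rounds. The bound is unconditional, holds on directed trees of unbounded degree, and allows a different, arbitrary multiset transition in every round. Thus, reducing the memory per node of a GNN by a constant factor can force exponential depth.

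For a family with $n$-bit values, fan-in $m$, and $D$ levels, we determine the tradeoff. With $b$ bits of state and round-dependent transitions, the optimal number of rounds is $\Theta(\rho)^D$, where $\rho=\min\{m,\sqrt{n/b}\}$. This holds when $\rho\ge400$, $D\ge\log_2(mn)$, and $b\ge2\log_2((m+2)(D+2))$. For automata with bounded counting, the lower bound survives global readout and approximation down to fidelity $1/2+\mathcal O(1/\rho)$. Rounds cannot be omitted from the statement, because the same family has slow CMPAs with polynomially many states.

## 1 INTRODUCTION

Recurrent finite-precision GNNs, graded modal substitution calculus (GMSC), and bounded finite CMPAs define the same node properties (Ahvonen et al., 2024). Anonymous (2027) showed that translations between these models can be exponentially expensive. That paper's separation from the logic uses growing precision. Its separation from automata uses a growing alphabet: an automaton with few states must confuse two labels before the computation begins. The paper asks for separations at fixed precision and over a fixed alphabet (Open Problem D.7 and Appendix H).

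It also identifies the difficulty. An automaton need not hold a whole feature vector. It can transmit coordinates one at a time, discard them, and compute them again when needed. A lower bound over a fixed alphabet must control every strategy of this kind, including those whose states bear no resemblance to the features of the network.

We show that for some networks recomputation is unavoidable, and that its cost multiplies from layer to layer. The test family is as follows. The *height* of a node is the length of the longest walk that starts there. A *sink* is a node of height zero, and the *port* of a node is its number of sink out-neighbors. Fix permutations $\pi_1,\dots,\pi_m$ of $[n]=\{1,\dots,n\}$ that form an expander. Every node of finite height $h\ge1$ has a *value* $\operatorname{val}(v)\subseteq[n]$. The value is $\{1\}$ if $h=1$. For $h\ge2$,

$$[\,j\in\operatorname{val}(v)\,]=\bigoplus_{g=1}^m\big[\,v\text{ has an out-neighbor }u\text{ of height }h-1\text{ and port }g\text{ with }\pi_g(j)\in\operatorname{val}(u)\,\big].\tag{1}$$

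The property $\mathrm{Mix}_D$ holds at $v$ when $v$ has height $D$ and $1\in\operatorname{val}(v)$.

A GNN evaluates (1) one level at a time. A node with much less than $n$ bits of memory can produce only a small part of its value each time its children present theirs. It needs several presentations, each of which needs several presentations by the grandchildren, and so on. The main task is to prove that no encoding avoids this repetition.

Our contributions are:

- We prove that fixed-precision feedforward GNNs over the empty alphabet force exponentially many states or exponentially many rounds on directed trees. The automaton may use unbounded counting and a free round counter.
- We determine the slowdown per level up to a constant factor. In the range of Corollary 3.3, it is $\Theta(\min\{m,\sqrt{n/b}\})$ for automata with $b$ bits of state and a free round counter.
- For automata with bounded counting, we extend the lower bound to approximate extraction and global readout.
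- We examine what remains when rounds are free. A short argument answers Open Problem D.7 as posed, for recurrent networks, but it only charges the automaton for a round counter. With a free counter, $L+2^{|\Pi|}$ states suffice for every finite-precision GNN of depth $L$ over the alphabet $\Pi$.

Table 1: Bounds for message-passing automata. A clocked automaton may change its transition in every round.

| Property | Alphabet | Compact representation | Cost for automata |
|---|---|---|---|
| Matched labels (Anonymous, 2027) | $2n$ symbols | GNN of size $\mathrm{poly}(n)$ | At least $2^n$ states |
| $\mathrm{Mix}_n$ with $m=800$ | Empty | Fixed-precision feedforward GNN of size $\mathcal O(n^3)$ | $2^{\Omega(n)}$ states or $2^{n-\mathcal O(\log n)}$ rounds, even if clocked |
| $\mathrm{Mix}_D$, range of Corollary 3.3 | Empty | GNN of dimension $\mathcal O(mn)$ and depth $\mathcal O(D)$ | $\Theta(\rho)^D$ rounds with $2^b$ states, if clocked |
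| A walk of length $2^n$ exists | Empty | Recurrent GNN of size $\mathcal O(n)$ | More than $2^n$ states, but two if clocked |

**Significance for network compression.** A layered GNN with $b$-bit node features is a clocked automaton with $2^b$ states, whatever its weights, activations, or multiset aggregation. Our theorem therefore also compares GNNs with one another. Some networks with $\mathcal O(n)$ bits per node and $\mathcal O(n)$ layers have no equivalent network with $cn$ bits per node and subexponential depth, for a constant $c>0$. For ordinary ReLU networks, by contrast, a wide network can be approximated by a narrow one at polynomial cost (Vardi et al., 2022).

**Related work.** Besides Anonymous (2027), the closest work is that of Rohatgi et al. (2024). They give tasks on $N$-node graphs for which $T$ rounds and $b$ bits per node must satisfy $Tb=\Omega(\sqrt N)$. Loukas (2020) derives depth–width bounds from communication complexity, and Ben Basat et al. (2025) prove memory–round tradeoffs for clique listing. In each of these results, dividing the memory by a constant multiplies the bound by a constant. Here it changes the number of rounds from linear to exponential. Those results hold on undirected graphs with identifiers and are measured in graph size, whereas ours concerns anonymous directed trees and is measured in network size. Lempiäinen & Suomela (2017) study constant-space anonymous algorithms that need nonconstant time.

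Several of our techniques are classical. Cutting a computation into time windows goes back to Grigoriev (1976) and Borodin & Cook (1982). Multiplying a slowdown through a stack of highly connected graphs is standard in pebbling (Lengauer & Tarjan, 1982), and such bounds transfer to general algorithms in the random-oracle model (Dwork et al., 2005). Without an oracle, algorithms can beat pebbling (Cook & Mertz, 2024). Our proof uses no oracle. It hides informative children among uninformative ones, so that a node can make a bit visible only by entering a state that certifies it. The entropy count in Lemma 4.2 is a simple relative of the certificate bounds of Meir & Wigderson (2019).

## 2 MODELS AND SIZE MEASURES

**Graphs and logic.** Graphs are finite and directed, and nodes read their out-neighbors. Trees are directed away from the root and pointed at the root. The proposition alphabet $\Pi$ is empty except in Proposition 5.3.

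Graded modal logic (GML) has modalities $\Diamond_{\ge c}\varphi$, meaning that at least $c$ out-neighbors satisfy $\varphi$. We use the usual abbreviations $\Diamond$, $\Box$, and $\Diamond_{=c}$. A GMSC program gives each head predicate $X$ a base rule $X(0):-\ \varphi$ and an induction rule $X:-\ \psi$, where $\psi$ may mention the head predicates of the previous round. It accepts if an accepting predicate ever holds.

**Finite-precision GNNs.** We use the conventions of Anonymous (2027). An R-simple layer maps the feature vector $x$ of a node to $\sigma(Cx+C'y+\beta)$. Here $y$ is the coordinatewise floating-point sum of the out-neighbors' features, and $\sigma(z)=\min(\max(z,0),1)$. Every operation is rounded to nearest. A layered network applies an affine threshold after its last layer. A recurrent network repeats one layer and accepts if the threshold is ever met. Encoded size counts all matrix and bias entries at the word width, together with initialization and readout.

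**Clocked automata.** A *clocked CMPA* has a finite state set $Q$, an initialization map from labels to $Q$, and, for every $t\ge0$, a transition $\delta_t:Q\times\mathbb N^Q\to Q$ and an accepting set $F_t\subseteq Q$. We identify $\mathbb N^Q$ with the finite multisets of states. The run is

$$q_{t+1}(v)=\delta_t\big(q_t(v),\{\!\{q_t(u):(v,u)\in E\}\!\}\big).$$

The *$T$-round verdict* at $v$ is positive if $q_t(v)\in F_t$ for some $t\le T$. The automaton *decides* a property in $T$ rounds if this verdict is always correct. It is *$\kappa$-bounded* if every $\delta_t$ depends only on multiplicities capped at $\kappa$, and *bounded* if this holds for some $\kappa$.

An *ordinary* CMPA is one in which $\delta_t$ and $F_t$ do not depend on $t$. It *expresses* a property if it eventually accepts exactly the nodes with that property. If it does so but cannot decide the property in $T$ rounds, then some positive instance is first accepted after round $T$.

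We charge only for states and rounds. The transitions may have descriptions of any size.

## 3 AN EXPONENTIAL TRADEOFF BETWEEN STATES AND ROUNDS

An unbounded automaton might notice an additional child even if another child has the same state, for example by counting modulo two. The first lemma removes this ability through a choice of multiplicities.

For a partial map $\chi$ from $[r]$ to $Q$, its *first-occurrence list* records the distinct values of $\chi$ in order of first appearance. Let $\mathbf e_q$ denote the multiset containing one copy of $q$.

**Lemma 3.1 (Masking lemma).** *Let $Q$ be finite, let $f$ be a function on $\mathbb N^Q$ with finite range, and let $r\ge1$. There are positive integers $w_1,\dots,w_r$ such that*

$$f\Big(\sum_{s\in\operatorname{dom}\chi}w_s\,\mathbf e_{\chi(s)}\Big)$$

*depends only on the first-occurrence list of $\chi$. If $f$ depends only on multiplicities capped at $\kappa$, one may take every $w_s=\kappa$.*

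*Proof.* The last claim is immediate. For the first, we use the finite dual Ramsey theorem (Graham & Rothschild, 1971). It states that for all $a\le a'$ and every finite number of colors, there is an $N$ with the following property. For every coloring of the partitions of $[N]$ into $a$ blocks, some partition into $a'$ blocks has all its $a$-block coarsenings of one color.

List the blocks of any partition by their least elements. For $0\le a\le r$, color a partition $(P_0,\dots,P_a)$ by the function

$$(q_1,\dots,q_a)\longmapsto f\big(|P_1|\mathbf e_{q_1}+\dots+|P_a|\mathbf e_{q_a}\big).$$

The number of colors is finite and independent of $N$. Apply the theorem successively for each $a$, treating the blocks obtained at one step as the points of the next. For sufficiently large $N$, this gives a partition $(C_0,\dots,C_r)$ for which the color of a coarsening depends only on its number of blocks. Put $w_s=|C_s|$.

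Suppose $\chi$ has first-occurrence list $(q_1,\dots,q_a)$. Let $P_i$ be the union of the $C_s$ with $\chi(s)=q_i$, and let $P_0$ be the union of the remaining blocks, including $C_0$. Then $P_0,\dots,P_a$ are listed by least elements. The value in the statement is the color of this coarsening evaluated at $(q_1,\dots,q_a)$, so it depends only on that list. □

We now fix the permutations in (1). Let $m\ge400$ and $n\ge2$, and define $(Wx)_j=\frac1m\sum_{g=1}^m x_{\pi_g(j)}$ for $x\in\mathbb R^n$. Marcus et al. (2018, Theorem 1.1) prove that, for every $m\ge3$ and every $n$, some union of $m$ perfect matchings between two $n$-element sets has all nontrivial adjacency eigenvalues of absolute value at most $2\sqrt{m-1}$. We can therefore choose the permutations so that

$$\|Wx\|_2\le\frac2{\sqrt m}\|x\|_2\qquad\text{whenever }\sum_i x_i=0.\tag{2}$$

Throughout, put $k=\lceil3\log_m n\rceil$.

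**Theorem 3.2 (State–round tradeoff).** *Let $m\ge400$, $n\ge2$, $D\ge2k+3$, and $b>0$. Put $\rho=\min\{m,\sqrt{n/b}\}$. Then:*

1. *$\mathrm{Mix}_D$ is expressed by a layered R-simple GNN with Boolean features, dimension $\mathcal O(mn)$, and depth $4D+\mathcal O(1)$. Its precision and exponent bound are $\lceil\log_2m\rceil+3$.*
2. *If $2\log_2((m+2)(D+2))\le b\le n$, a bounded clocked CMPA with at most $2^b$ states decides $\mathrm{Mix}_D$ in at most $(5\rho)^{D+1}$ rounds.*
3. *If $\rho\ge400$, every clocked CMPA with at most $2^b$ states needs at least $\lfloor\rho/400\rfloor^{D-2k-2}$ rounds to decide $\mathrm{Mix}_D$.*

*The upper bounds hold on all finite directed graphs. The lower bound holds already on directed trees of height $D$, with no bound on the degree.*

*Proof of items (1) and (2).* We construct the network first and then two automata, one for each term in the definition of $\rho$. Item (3) is proved in Section 4.

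For item (1), the format represents every integer of absolute value at most $2m$. A floating-point sum of zeros and $c$ ones equals $c$ when $c\le m+1$ and is at least $m+1$ otherwise. Write $y[x]$ for the neighbor sum of a coordinate $x$.

The indicators $\eta_h=[\text{height}\ge h]$ satisfy $\eta_0=1$ and $\eta_{h+1}=\sigma(y[\eta_h])$. A constant number of initial layers compute

$$\mathrm{sink}=\sigma(1-\eta_1),\qquad \theta_g=\sigma(y[\mathrm{sink}]-g+1)=[\text{port}\ge g]\quad(g\in[m+1]),$$

together with $x_1=\sigma(\eta_1-\eta_2)$ and $x_j=0$ for $j>1$.

Suppose $x_j$ indicates that the node has height $h$ and that $j$ belongs to its value. The following four layers establish the same statement for $h+1$, where $g,s\in[m]$ and $i,j\in[n]$:

$$\begin{aligned}
u_{g,i}&=\sigma(\theta_g-\theta_{g+1}+x_i-1),\\
u'_{g,i}&=\sigma(y[u_{g,i}]),\\
r_{j,s}&=\sigma\Big(\sum_g u'_{g,\pi_g(j)}-s+1\Big),\\
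x_j&=\sigma\Big(\sum_s(-1)^{s+1}r_{j,s}+\eta_{h+1}-\eta_{h+2}-1\Big).
\end{aligned}$$

Indeed, $r_{j,s}$ indicates that at least $s$ terms of (1) are true, so the alternating sum is their parity. The $\theta_g$ are copied forward, and only the latest height indicators are kept. All sums of a node's own coordinates are exact. After $D-1$ such stages, the readout tests $x_1>1/2$.

For item (2), both automata spend $D+1$ rounds recording $\min(\text{height},D+1)$ and $\min(\text{port},m+1)$. These data take $s_0=(m+2)(D+2)$ values. All transitions below are $(m+1)$-bounded.

The first automaton adds one bit. A procedure $\mathrm{Eval}(h,j)$ stores $[j\in\operatorname{val}(v)]$ at every node $v$ of height $h$ and leaves greater heights untouched. For $h=1$ it takes one round. For $h\ge2$ it loops over $g\in[m]$. It calls $\mathrm{Eval}(h-1,\pi_g(j))$ and then spends one round adding the $g$th term of (1) to the bit, overwriting the bit when $g=1$. The round number determines the position in this recursion. Its length satisfies $E_1=1$ and $E_h=m(E_{h-1}+1)$, so $E_D\le3m^{D-1}$. This gives $2s_0\le2^b$ states and at most $(5m)^{D+1}$ rounds.

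The second automaton adds a register of $\lfloor b/2\rfloor$ bits, so it also has at most $2^b$ states. Partition $[n]$ into $K\le4n/b$ blocks that fit in the register. A procedure $\mathrm{Pass}(h)$ makes all nodes of height $h$ display the blocks of their values in turn, at prescribed rounds, and leaves greater heights untouched. For $h\le2$ it takes $K$ rounds, since every node of height one has value $\{1\}$. For $h\ge3$, it does the following for each block $J$:

- Clear the registers at height $h-1$.
- Run $\mathrm{Pass}(h-2)$ and wait one more round. Meanwhile, each node $u$ of height $h-1$ and port $g\in[m]$ accumulates the terms of (1) for the coordinates in $\pi_g(J)$. It then holds $\operatorname{val}(u)\cap\pi_g(J)$.
- In one round, let each node of height $h$ compute and display its value on $J$.

The length satisfies $P_h=K(P_{h-2}+3)$, so $P_D\le(4K)^{\lceil D/2\rceil}\le(4\sqrt{n/b})^{D+1}$. Including the initial rounds, the total is at most $(5\sqrt{n/b})^{D+1}$. The verdict is read when nodes of height $D$ display the block containing $1$. □

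**Corollary 3.3 (Optimal slowdown).** *Suppose $\rho\ge400$, $D\ge\log_2(mn)$, and $b\ge2\log_2((m+2)(D+2))$. Let $T(b)$ be the least number of rounds in which a clocked CMPA with at most $2^b$ states decides $\mathrm{Mix}_D$. Then $T(b)^{1/D}=\Theta(\rho)$, with absolute constants.*

*Proof.* The hypotheses imply $b\le n$ and $D\ge2k+3$. Moreover, $\rho\le2^D$ and $\rho^{2k+2}\le m^4n^6\le64^D$. Take $D$th roots in items (2) and (3). □

**Corollary 3.4 (Fixed precision and empty alphabet).** *Let $m=800$ and $c=800^{-2}$. For all sufficiently large $n$:*

1. *$\mathrm{Mix}_n$ has a layered GNN of dimension and depth $\mathcal O(n)$ and encoded size $\mathcal O(n^3)$ in a fixed format. Every clocked CMPA that decides it on directed trees has more than $2^{cn}$ states or uses at least $2^{n-\mathcal O(\log n)}$ rounds.*
2. *There is a GMSC program with $\mathcal O(n)$ symbols that accepts each of its positive instances of height $D$ within $D$ rounds. For every $D\ge2k+3$, every equivalent ordinary CMPA with at most $2^{cn}$ states takes at least $2^{D-2k-2}$ rounds to accept some directed tree of height $D$.*

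*Proof.* Take $b=cn$, so that $\lfloor\rho/400\rfloor=2$. The first claim follows directly from Theorem 3.2. For the second, use the base rules

$$U(0):-\ \Box\Box\bot,\qquad X_1(0):-\ \Diamond\top\wedge\Box\Box\bot,\qquad X_j(0):-\ \bot\quad(j>1),$$

and the induction rules

$$U:-\ \Box U,\qquad X_j:-\ \Box U\wedge\neg U\wedge\bigoplus_{g=1}^{m}\Diamond\big(\Diamond_{=g}\Box\bot\wedge X_{\pi_g(j)}\big).$$

Each rule has constant size because $m$ is fixed. In round $t$, $U$ says that the height is at most $t+1$, and $X_j$ says that the height is $t+1$ and $j$ belongs to the value. With accepting predicate $X_1$, the program agrees with $\mathrm{Mix}_D$ on trees of height $D$. Apply Theorem 3.2(3). □

## 4 THE LOWER BOUND FROM HIDDEN WITNESSES

A node in the hard distribution has many *background* children and some *witness* children. Each witness is present or absent according to a coin, and it alone decides one term of (1). The parent can observe that coin only in a round when the witness has a state that no background child has. We show that such rounds become rarer at every level.

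**Trees with prescribed values.** Since $2/\sqrt m<m^{-1/3}$, inequality (2) shows that every entry of $W^r$ is at least $1/n-(2/\sqrt m)^r>0$ for $r\ge k$. Hence, for all $i,j\in[n]$ and $r\ge k$, there are $g_1,\dots,g_r\in[m]$ with $\pi_{g_r}\cdots\pi_{g_1}(i)=j$.

A *chain* is a path $v_0,\dots,v_r$ in which $v_s$ is the only non-sink child of $v_{s-1}$. If $v_s$ has port $g_s\in[m]$ for $s\ge1$, then

$$i\in\operatorname{val}(v_0)\iff\pi_{g_r}\cdots\pi_{g_1}(i)\in\operatorname{val}(v_r).\tag{3}$$

Chains that end at height one therefore realize every singleton value at every height at least $k+1$. At heights at least two, adding sinks changes the port without changing the height or value.

For $h\ge k+2$ and $B\subseteq[n]$, we can now fix a *reference tree* of height $h$, value $B$, and port zero. Its root has a port-$1$ child of value $\{\pi_1(j)\}$ for each $j\in B$, and one port-$0$ child. All these children have height $h-1$.

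**The hard distribution.** We define finite probability spaces $\Omega_\ell$ and maps $A:\Omega_\ell\to\mathcal P([n])$ such that $A(z)$ is uniform. Every point of $\Omega_\ell$ has positive probability. Let $\Omega_0=\mathcal P([n])$ with the uniform distribution, and let $A(z)=z$ there.

Given $z\in\Omega_\ell$, a *probe* $Y$ contains each element of $[n]\setminus A(z)$ independently with probability $1/2$. For random $z$, each coordinate thus independently belongs to $A(z)$ with probability $1/2$, to $Y$ with probability $1/4$, and to neither with probability $1/4$.

A sample $y\in\Omega_{\ell+1}$ consists of the following choices, each made with fresh randomness:

- a uniform set $B\subseteq[n]$;
- for each $g\in[m-1]$, a set $X_g$ that contains each element independently with probability $1/4$;
- for each $g\in[m-1]$ and $i\in X_g$, a *witness* $z_{g,i}\in\Omega_\ell$, drawn from the law of $z$ conditioned on $i\in A(z)$ and $Y=X_g\setminus\{i\}$;
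- for each witness, a fair coin $\xi_{g,i}\in\{0,1\}$.

By construction, $A(z_{g,i})\cap X_g=\{i\}$. Also, $X_g\setminus\{i\}$ given $i\in X_g$ has the same law as $Y$ given $i\in A(z)$. Consequently,

$$\big((z_{g,i},X_g)\mid i\in X_g\big)\quad\text{has the same law as}\quad\big((z,Y\cup\{i\})\mid i\in A(z)\big).\tag{4}$$

For $g<m$, put $x_{g,i}=\xi_{g,i}$ if $i\in X_g$ and $x_{g,i}=1$ otherwise. Put $x_{m,i}=[i\in B]$, and define

$$[\,j\in A(y)\,]=\bigoplus_{g=1}^m x_{g,\pi_g(j)}.\tag{5}$$

The independent set $B$ makes $A(y)$ uniform.

**Realization as trees.** Fix a clocked CMPA with at most $2^b$ states and a horizon $T$. For $z\in\Omega_\ell$ and $g\in[m]$, we build a tree $\mathcal T(z,g)$ of height $k+2+\ell$, port $g$, and value $A(z)$. At level zero, add $g$ sinks to the root of the reference tree.

At level $\ell+1$, introduce a *background slot* for each pair $(g',z)\in[m-1]\times\Omega_\ell$ and a *witness slot* for each pair $(g',i)\in[m-1]\times[n]$. Order the slots so that all background slots come first. Assign them multiplicities by applying Lemma 3.1 to

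$$f(M)=\big(\delta_t(q,M+M')\big)_{t<T,\ q\in Q,\ |M'|\le m+1}.$$

The root of $\mathcal T(y,g)$ has the following children:

- $g$ sinks;
- one reference tree of height $k+2+\ell$ and value $B$, with $m$ sinks added to its root;
- in background slot $(g',z)$, copies of $\mathcal T(z,g')$, provided $A(z)\cap X_{g'}=\emptyset$;
- in witness slot $(g',i)$, copies of $\mathcal T(z_{g',i},g')$, provided $i\in X_{g'}$ and $\xi_{g',i}=1$.

An occupied slot contains as many copies as its multiplicity. Every value occurs in $\Omega_\ell$, so the values of the background children of port $g'$ have union $[n]\setminus X_{g'}$. The witness in slot $(g',i)$ adds exactly $i$ to this union. Comparing (1) and (5) shows that the root has value $A(y)$.

**Visibility.** Write $q_t(z,g)$ for the state of the root of $\mathcal T(z,g)$ in round $t$. Since nodes read only their children, this state is the same wherever the tree occurs as a subtree. A *window* is an interval $I\subseteq\{0,\dots,T\}$. We say that $(z,g)$ is *visible against $X$ in $I$* if, for some $t\in I$,

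$$q_t(z,g)\notin\{q_t(z',g):z'\in\Omega_\ell,\ A(z')\cap X=\emptyset\}.$$

For a random $z\in\Omega_\ell$ with probe $Y$, define

$$p^g_{\ell,i}(I)=\Pr\big[(z,g)\text{ is visible against }Y\cup\{i\}\text{ in }I\ \big|\ i\in A(z)\big].$$

Visibility is witnessed by a single round, so this quantity is subadditive in $I$.

Now fix $I$ and a sample $y$ of level $\ell\ge1$. A witness slot $(g,i)$ is *hidden* if $i\in X_g$ and $(z_{g,i},g)$ is not visible against $X_g$ in $I$. This condition does not involve the coins $\xi$ of $y$. A coordinate $j$ is *open* if $(g,\pi_g(j))$ is hidden for some $g<m$, and *closed* otherwise. Let

$$d_{\ell,j}(I)=\Pr[\,j\text{ is closed}\,].$$

The *record* $\Gamma(y)$ is $y$ with the coins of its hidden slots erased. At level zero we use these notions only for one-round windows. There, the record is empty, every coordinate is open, and $d_{0,j}(I)=0$.

**Lemma 4.1 (Window lemma).** *Let $I$ be a window, with $|I|=1$ if $\ell=0$, and let $y$ be a random element of $\Omega_\ell$.*

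1. *For each $g$, the record and the state $q_{\min I}(y,g)$ determine $q_t(y,g)$ for all $t\in I$.*
2. *Given the record, the closed bits of $A(y)$ are fixed, and the open bits are independent and uniform.*
3. *If $\ell\ge1$, then*

$$d_{\ell,j}(I)=\prod_{g<m}\Big(1-\tfrac14\big(1-p^g_{\ell-1,\pi_g(j)}(I)\big)\Big).\tag{6}$$

*Proof.* The case $\ell=0$ is immediate, so let $\ell\ge1$.

In every round of $I$, a hidden witness has the same state as some background child. Background slots come first, so the presence of that witness does not affect the first-occurrence list of the occupied slots. The record therefore determines this list in every round of $I$. It also determines the states of the at most $m+1$ remaining children. By the choice of multiplicities, the record determines each update as a function of the root's current state. This proves item (1).

Given the record, the erased coins are independent and fair. Each occurs in exactly one of the sums (5), because the $\pi_g$ are permutations. The open coordinates are those whose sums contain an erased coin. This proves item (2).

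By (4), slot $(g,i)$ is hidden with probability $\frac14(1-p^g_{\ell-1,i}(I))$. Slots with different ports are hidden independently, which gives (6). □

The next lemma says that, within one window, a node can make only $\mathcal O(b)$ open coordinates visible on average.

**Lemma 4.2 (Memory lemma).** *Under the same hypotheses, for each $g$ there are numbers $e^g_i(I)\ge0$ such that*

$$p^g_{\ell,i}(I)\le2d_{\ell,i}(I)+e^g_i(I)\quad\text{for all }i,\qquad\sum_{i=1}^n e^g_i(I)\le4b.$$

*Proof.* Draw $y$ and a probe $Y$. Write $A=A(y)$, $\Gamma=\Gamma(y)$, and $S=q_{\min I}(y,g)$. Let $\Phi=\Phi(\Gamma,Y,S)$ be the set of open coordinates $i$ for which $\Pr[i\in A\mid\Gamma,Y,S]=1$. This set is disjoint from $Y$.

By Lemma 4.1(2), given $\Gamma$ and $Y$, the open coordinates outside $Y$ belong to $A$ independently with probability $2/3$. For every possible value $s$ of $S$, the event $S=s$ implies $\Phi(\Gamma,Y,s)\subseteq A$. Hence

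$$\Pr[S=s\mid\Gamma,Y]\le(2/3)^{|\Phi(\Gamma,Y,s)|}.$$

Taking logarithms and expectations gives

$$\log_2(3/2)\cdot\mathbb E|\Phi|\le H(S\mid\Gamma,Y)\le b,$$

where $H$ is Shannon entropy. Thus $\mathbb E|\Phi|\le2b$.

Suppose $(y,g)$ is visible against $Y\cup\{i\}$ in $I$. Consider any $y'\in\Omega_\ell$ with the same record, the same state $S$, and $A(y')\cap Y=\emptyset$. By Lemma 4.1(1), $q_t(y',g)=q_t(y,g)$ throughout $I$. Visibility then forces $A(y')$ to meet $Y\cup\{i\}$, so $i\in A(y')$. It follows that $i$ is closed or belongs to $\Phi$. Since $\Pr[i\in A]=1/2$,

$$p^g_{\ell,i}(I)\le2d_{\ell,i}(I)+2\Pr[i\in\Phi].$$

Take $e^g_i(I)=2\Pr[i\in\Phi]$. □

Lengthening a window by a factor $R$ costs a factor $R$ in the visibility bound. Expansion recovers this loss at the next level.

**Lemma 4.3 (Slowdown lemma).** *Let $R=\lfloor\rho/400\rfloor\ge1$. For every $\ell\ge0$ and every window with $|I|\le R^\ell$,*

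$$\frac1n\sum_{j=1}^n d_{\ell,j}(I)\le\frac1{32R}.$$

*Proof.* The claim holds for $\ell=0$. Assume it for $\ell$, and let $|I|\le R^{\ell+1}$. Partition $I$ into at most $R$ windows $I_s$ of length at most $R^\ell$. Using Lemma 4.2 at level $\ell$, put

$$u_i=\min\Big\{1,\ 2\sum_s d_{\ell,i}(I_s)\Big\},\qquad f^g_i=\sum_s e^g_i(I_s).$$

Subadditivity gives $p^g_{\ell,i}(I)\le u_i+f^g_i$. The mean $\bar u$ of $u$ is at most $1/16$, and each $f^g$ has mean at most $4Rb/n$. Call $j$ *good* if

$$(Wu)_j\le\frac14\qquad\text{and}\qquad\frac1m\sum_{g<m}f^g_{\pi_g(j)}\le\frac14.$$

Since $0\le u_i\le1$, inequality (2) gives

$$\|Wu-\bar u\mathbf1\|_2^2\le\frac4m\|u-\bar u\mathbf1\|_2^2\le\frac{4n\bar u}{m}\le\frac n{4m}.$$

A coordinate that violates the first condition deviates from $\bar u$ by more than $3/16$. The fraction of such coordinates is at most $(16/3)^2/(4m)<8/m$. By Markov's inequality, the fraction that violates the second condition is at most $16Rb/n$.

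For good $j$, we have $\sum_{g<m}p^g_{\ell,\pi_g(j)}(I)\le m/2$. Equation (6) then gives

$$d_{\ell+1,j}(I)\le\exp\big(-\tfrac14(m-1-m/2)\big)\le\frac4m.$$

Finally, $m\ge400R$ and $n/b\ge(400R)^2$. Therefore

$$\frac1n\sum_jd_{\ell+1,j}(I)\le\frac{12}m+\frac{16Rb}n\le\frac{12}{400R}+\frac{16}{400^2R}<\frac1{32R}.\qquad\square$$

*Proof of Theorem 3.2(3).* Put $\ell=D-2k-2\ge1$ and suppose $T<R^\ell$. Then Lemma 4.3 applies to the whole window $I=\{0,\dots,T\}$.

For each $j\in[n]$, fix ports $g_1,\dots,g_k$ with $\pi_{g_k}\cdots\pi_{g_1}(1)=j$. Choose $j$ uniformly and $y\in\Omega_\ell$ independently. Form a chain $v_0,\dots,v_k$ with the ports fixed for $j$, in which $v_0$ has port zero and $v_k$ is the root of $\mathcal T(y,g_k)$. The resulting tree has height $D$. By (3), it satisfies $\mathrm{Mix}_D$ exactly when $j\in A(y)$.

The alphabet is empty, so all nodes have the same state in round zero. By Lemma 4.1(1), $j$ and $\Gamma(y)$ determine the states of $v_k$ through round $T$. They therefore determine the states of $v_0$ and its $T$-round verdict. If $j$ is open, Lemma 4.1(2) shows that the correct answer is still a fair coin given these data. Hence

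$$\Pr[\text{the verdict is correct}]\le\frac12+\frac12\Pr[\,j\text{ is closed}\,]\le\frac12+\frac1{64R}<1.\tag{7}$$

The automaton does not decide $\mathrm{Mix}_D$ in $T$ rounds. □

The distribution in this proof depends on the automaton and on $T$ only through the multiplicities. Let $\mathcal D_\kappa$ be the distribution obtained when every multiplicity is $\kappa$.

**Theorem 4.4 (Approximate extraction and global readout).** *Under the hypotheses of Theorem 3.2(3), let $R=\lfloor\rho/400\rfloor$ and $T<R^{D-2k-2}$. The $T$-round verdict of every $\kappa$-bounded clocked CMPA with at most $2^b$ states agrees with $\mathrm{Mix}_D$ with probability at most $1/2+1/(64R)$ under $\mathcal D_\kappa$.*

*The same bound holds if transitions also depend arbitrarily on the multiset of all states in the graph. In that case, the input is the disjoint union of the trees in the support of $\mathcal D_\kappa$, pointed at a root chosen according to $\mathcal D_\kappa$.*

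*Proof.* The first claim is (7), using the last sentence of Lemma 3.1. For the second, the underlying forest is fixed, so the global multiset depends only on the round. Substituting it into $\delta_t$ gives a $\kappa$-bounded clocked CMPA with the same run on every component. Apply the first claim. □

In particular, for every fixed $\varepsilon>0$, a sufficiently large constant $m$ gives fixed-precision GNNs of size $\mathcal O(n^3)$ for which any $\kappa$-bounded automaton with fidelity $1/2+\varepsilon$ under $\mathcal D_\kappa$ needs $2^{\Omega(n)}$ states or $2^{\Omega(n)}$ rounds.

**Interpretation of the separation.** A bound on the information sent in each window would not suffice for this proof. Two windows can each reveal nothing about a value and jointly reveal all of it, as in secret sharing. The background prevents this behavior. A witness affects its parent only if some single round distinguishes it from all background children, and that event is subadditive over windows.

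The price is large degree. For $\kappa$-bounded automata, the exact lower bound already holds at out-degree $\kappa2^bT+mn+m+1$, by the pruning argument of Anonymous (2027, Lemma G.2). At every node, keep $\kappa$ children for each state and each round before $T$, or all such children if there are fewer. Also keep the sinks, one tallest child, and one child for each true term of (1). The remaining nodes have the same heights, ports, values, and runs through round $T$. For unbounded automata, Lemma 3.1 produces much larger degrees.

## 5 STATE COMPLEXITY WITHOUT A BOUND ON ROUNDS

Three observations explain why Theorem 3.2 measures both resources. First, serialization does succeed on this family, even without a clock.

**Proposition 5.1 (Few states suffice).** *$\mathrm{Mix}_D$ is expressed by an ordinary bounded CMPA with $\mathrm{poly}(m,n,D)$ states.*

*Proof.* Use an internal counter to run the $D+1$ rounds that record heights and ports. Afterwards, every node $v$ of height one displays the pairs $(j,[j\in\operatorname{val}(v)])$ cyclically, one per round, starting with $j=1$.

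A node of height $h\in\{2,\dots,D\}$ keeps an index $j$, initially $1$, and an accumulator bit, initially $0$. When its out-neighbors of height $h-1$ display index $i$, it adds the terms of (1) with $\pi_g(j)=i$. After processing $i=n$, it displays $j$ and the accumulator for one round, clears the accumulator, and advances $j$ cyclically.

By induction on $h$, all nodes of height $h$ display the same indices in the same rounds, in cyclic order and with correct bits. Accept when a node of height $D$ displays $(1,1)$. □

Second, Open Problem D.7 of Anonymous (2027) asks whether recurrent GNNs over a fixed alphabet can force superpolynomially many states in ordinary CMPAs. The pumping argument for unary automata answers this question affirmatively.

**Proposition 5.2 (The cost of a round counter).** *The property that a walk of length $2^n$ starts at the distinguished node is expressed by a recurrent GNN of dimension two, precision $n+\mathcal O(1)$, and encoded size $\mathcal O(n)$. Every ordinary CMPA that expresses it on all finite directed graphs has more than $2^n$ states. A clocked CMPA needs only two.*

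*Proof.* Start from $(u,\tau)=(1,0)$ and use $u'=\sigma(y[u])$ and $\tau'=\sigma(\tau+2^{-n})$, the latter being the clock coordinate of Anonymous (2027). In round $t$, $u$ indicates a walk of length $t$ and $\tau=\min(t2^{-n},1)$. Accept when $u+\tau>2-2^{-n}$. A clocked automaton keeps only $u$ and reads it in round $2^n$.

An ordinary CMPA must accept a single node with a self-loop. Its run $q_0,q_1,\dots$ there iterates one map on $Q$, so it accepts in some round $t<|Q|$. On a directed path, a node at distance at least $s$ from the sink has state $q_s$ in round $s$, by induction on $s$. The automaton therefore also accepts the start of a path with $t$ edges. Hence $t\ge2^n$. □

Third, no argument that also applies to clocked automata can give a superpolynomial bound on states alone for polynomial-size feedforward networks over a fixed alphabet.

**Proposition 5.3 (Limit of bounds on states alone).** *Every GML formula of modal depth $L\ge1$ over $\Pi$, and every layered finite-precision R-simple GNN of depth $L$ over $\Pi$, is decided in finitely many rounds by a bounded clocked CMPA with $L+2^{|\Pi|}$ states.*

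*Proof.* The $0$-type of a node is its label. Its $\ell$-type consists of its $(\ell-1)$-type and the numbers, capped at $\kappa$, of its out-neighbors of each $(\ell-1)$-type. There are finitely many $\ell$-types. For suitable $\kappa$, the $L$-type determines the verdict. For GNNs, this uses the fact that a sorted floating-point sum depends only on multiplicities up to a cap determined by the format (Ahvonen et al., 2024, Proposition 2.3).

The states are the labels and the colors $1,\dots,L$. A node is *free* when its state is its label. We define a procedure $\mathrm{Mark}(\ell,\tau)$ that gives color $\ell$ to the free nodes of $\ell$-type $\tau$ and has no other net effect. It assumes that colors at most $\ell$ are unused. It also assumes that all nodes of each color $c>\ell$ share a $(c-1)$-type specified by the schedule. For $\ell=0$ the procedure does nothing, and the free nodes with label $\tau$ count as marked.

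For $\ell\ge1$, let $\tau^-$ be the $(\ell-1)$-type contained in $\tau$. Call $\mathrm{Mark}(\ell-1,\tau^-)$ and give the marked nodes color $\ell$. Then do the following for each $(\ell-1)$-type $\alpha$:

- Call $\mathrm{Mark}(\ell-1,\alpha)$. The nodes of type $\alpha$ are now recognizable from their states. They have either just been marked or have a color $c\ge\ell$ whose specified type determines $\alpha$.
- Free each node of color $\ell$ whose capped number of out-neighbors of type $\alpha$ disagrees with $\tau$. Also free the nodes just marked. In both cases, the schedule specifies their labels.

The nodes that retain color $\ell$ are exactly the required ones. Finally, for each accepting $L$-type $\tau$, call $\mathrm{Mark}(L,\tau)$, make color $L$ accepting for that round, and free its nodes. □

## 6 DISCUSSION AND CONCLUSION

Neither large alphabets nor high precision are needed to make a GNN expensive for message-passing automata. On directed graphs, an automaton that cannot store the intermediate features may have to pay for them again at every level. For $\mathrm{Mix}_D$ in the range of Corollary 3.3, two direct recomputation strategies are optimal up to a constant factor per level, even against arbitrary encodings and arbitrary aggregation.

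Three questions remain open here. The proof does not cover undirected graphs, where a parent can tell its children which coordinate it needs. It also does not cover bounded degree, where there is no room for the background. Finally, we have not proved a superpolynomial bound on states alone for ordinary CMPAs against fixed-precision feedforward GNNs over a fixed alphabet. By Propositions 5.1 and 5.3, such a bound would need a different family and would have to use the fact that the transition is the same in every round.
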